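# Uncertainty reduction under a budget: which totally unimodular problems keep a compact linear program?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Min-max problems with uncertainty reduction are known to reduce to a series of linear programs when a certain linked matrix is totally unimodular. We study when any small, exact, cost-independent linear reformulation exists if at most $k$ coefficients may be reduced. For nominal problems given by the totally unimodular matrices of a minor-closed class, with arbitrary right-hand sides, polynomial size is attainable if and only if the class has bounded branch-width. Otherwise, size $2^{\Omega(\sqrt n)}$ is necessary in the worst case. The main step is a tight $2^{\Theta(\sqrt n)}$ bound for assignment problems on planar grids, which also holds for the planar exact matching polytope. We further give bounds for individual matrices with repeated signed columns, a dichotomy for assignment problems, and a lower bound on the number of integer variables in MILP reformulations.

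*Keywords:* robust optimization, uncertainty reduction, extended formulation, total unimodularity, branch-width

## 1. Introduction

Consider a combinatorial problem over $Y\subseteq\{0,1\}^n$ whose decision-maker may remove the uncertainty on at most $k$ cost coefficients:

$$\min_{x\in X_k,\ y\in Y}\ \max_{\xi\in\Xi(x)}\ c^\top x+(f+\xi)^\top y. \tag{UR}$$

Here $X_k=\{x\in\{0,1\}^n\mid \mathbf 1^\top x\le k\}$ and $\Xi(x)=\{\xi\in\mathbb R^n_+\mid D\xi\le d,\ \xi\le w\circ(\mathbf 1-x)\}$, where $c,w,d\ge0$ and $D$ is a nonnegative row vector. Such uncertainty sets were introduced by Nohadani and Sharma [16]. Arslan and Poss [2, Proposition 1 and proof of Corollary 2] show that (UR) amounts to minimizing at most $n+1$ linear functions over

$$P(Y,k)=\operatorname{conv}\{(x,y)\in X_k\times Y\mid x\le y\}.$$

Conversely, when $D=0$, the cost of a pair $x\le y$ is $(c-w)^\top x+(f+w)^\top y$. Hence every linear function on $P(Y,k)$ arises from some instance.

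The authors of [2] prove that the natural constraints describe $P(Y,k)$ for the selection problem, because they form a totally unimodular (TU) matrix. They leave open how far reformulations as a series of linear programs extend. We answer this question for nominal problems

$$Y(A,b)=\{y\in\{0,1\}^n\mid Ay=b\}\ne\emptyset,\qquad A\text{ TU},$$

allowing arbitrary additional variables and inequalities.

A *formulation* of a polytope $P$ is a polyhedron that maps affinely onto $P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a formulation. This notion also covers series of linear programs. Indeed, suppose that the best of the minima over fixed polytopes $P_1,\dots,P_\ell$ equals the minimum over $P$ for every linear objective. Then $P=\operatorname{conv}\bigcup_iP_i$, so $\operatorname{xc}(P)\le\sum_i(\operatorname{xc}(P_i)+1)$ by [3]. In a *MILP formulation*, some variables are required to be integer, and $P$ is the convex hull of the images of the feasible points.

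The closest earlier result is due to Jia, Svensson and Yuan [13]. They prove that the polytope of perfect matchings with exactly $k$ red edges has exponential extension complexity in complete bipartite graphs with doubled edges; see [15] for the facets of its parity version. Their proof follows Rothvoss [19] and uses uniformly random partitions of the nodes, which are not available in a sparse graph. Width parameters govern the extension complexity of correlation polytopes [1], where optimization is NP-hard. In contrast, our hard instances are planar assignment problems, whose exact version is polynomially solvable for unary data [5].

We use the valid inequalities of [13] and the idea from [19] of comparing three violations with a larger number. We also use information-theoretic arguments in the style of [4, 6], and the idea of moving parity violations along paths from [12]. The new ingredients are a five-point inequality and a way to move violations over long distances by local exchanges that cannot all be active at once.

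In Section 2, we give formulations of size $n^{O(\operatorname{bw}(A))}$, where $\operatorname{bw}(A)\ge1$ is the branch-width of $A$. In Section 3, we prove that assignment problems on grids require size $2^{\Theta(\sqrt n)}$ when half of the selected edges may be reduced. In Section 4, we show that grids are the only obstruction. For every TU matrix of large branch-width, the worst case over right-hand sides, budgets and signed repetitions of columns lies between $2^{\Omega(\operatorname{bw}(A)^{1/10})}$ and $n^{O(\operatorname{bw}(A))}$. We also obtain dichotomies for minor-closed classes of TU matrices and for classes of bipartite graphs closed under matching minors. All lower bounds are unconditional. Section 5 concludes.

## 2. Polynomial-size special cases

For $S\subseteq[n]$, let $A_S$ be the corresponding column submatrix. The results of this section are standard: they combine the dynamic programming formulations of [14] with the counting argument of [9].

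**Proposition 1.** *Let $Y=Y(A,b)$. Consider a rooted binary tree with leaf set $[n]$, and identify each node with the set $S$ of leaves below it. If every set $\Sigma_S=\{A_Sy_S\mid y\in Y\}$ has at most $\sigma$ elements, then $\operatorname{xc}(P(Y,k))=O(n\sigma^2(k+1)^2)$.*

*Proof.* The state of $(x,y)$ at $S$ is $(A_Sy_S,\mathbf 1^\top x_S)$. Call a state admissible if it lies in $\Sigma_S\times\{0,\dots,k\}$.

At a leaf $j$, introduce a nonnegative variable for each value of $(x_j,y_j)\in\{(0,0),(0,1),(1,1)\}$ whose state is admissible. At an inner node, introduce one for each pair of admissible states of its children whose sum is admissible. Require the variables of the root to sum to 1. For every other node and each of its states, require the total weight of that state to be the same at the node and at its parent. The leaf variables define $(x,y)$ linearly.

Every integer point of $P(Y,k)$ gives a feasible point. Conversely, given a feasible point, sample states from the root downwards with the conditional probabilities that it defines. Since $\Sigma_{[n]}=\{b\}$, this produces a random integer point of $P(Y,k)$ with mean $(x,y)$. □

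Let $\lambda_A(S)$ be the dimension of the intersection of the column spaces of $A_S$ and $A_{[n]\setminus S}$. In a tree of maximum degree three with leaf set $[n]$, each edge splits $[n]$ into a set $S$ and its complement. The *branch-width* $\operatorname{bw}(A)$ is the minimum, over such trees, of the largest value $\lambda_A(S)$. (Some authors add 1.) It depends only on the column matroid $M(A)$.

**Corollary 1.** *If $A$ is TU with $n\ge2$ columns, then $\operatorname{xc}(P(Y(A,b),k))\le n^{O(\operatorname{bw}(A)+1)}$ for all $b$ and $k$.*

*Proof.* We may assume $k\le n$. Root an optimal tree by subdividing an edge. For $y,y'\in Y(A,b)$, the vector $A_S(y-y')_S$ lies in both column spaces defining $\lambda_A(S)$. Hence $\Sigma_S$ lies in an affine space of dimension at most $\operatorname{bw}(A)$. Its elements are determined by that many coordinates, each an integer in $[-n,n]$. Proposition 1 applies with $\sigma=(2n+1)^{\operatorname{bw}(A)}$. □

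**Remark 1.** Inequality constraints are handled by adding parallel binary slack columns on which $x$ is fixed to 0. The selection problem then has branch-width at most 1. Proposition 1 also extends to a fixed number of budgets with polynomially bounded nonnegative integer weights, using one counter per budget.

## 3. Reformulations of planar assignment problems

Let $G_t$ be the grid graph on $[t]\times[2t]$, and let $Y_t$ be the set of its perfect matchings. The graph is planar and bipartite with $n=\Theta(t^2)$ edges, and each perfect matching has $t^2$ edges.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\kappa=\min\{k,t^2-k\}\ge C$. Every MILP formulation of $P(Y_t,k)$ with $m\ge1$ inequalities and $p\ge0$ integer variables satisfies*

$$\ln m+Cp\ln t\ \ge\ \sqrt\kappa/C .$$

*For $k=\lfloor t^2/2\rfloor$, we have $\operatorname{xc}(P(Y_t,k))=2^{\Theta(t)}$, and every MILP formulation with $2^{o(t)}$ inequalities has $\Omega(t/\log t)$ integer variables.*

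The proof turns a formulation into a family of probability vectors (Lemma 1). These vectors must change noticeably when the reduction decisions at two random places are flipped (Lemma 2). For a small formulation, they barely change (Lemmas 3 and 4).

### 3.1. From formulations to factorizations

Let $M_0$ be the perfect matching formed by the edges joining $(i,2j-1)$ and $(i,2j)$, indexed by $(i,j)\in N=[t]^2$. We call the two color classes of $G_t$ agents and tasks, and index both by $N$ through $M_0$. An integer point of $P(Y_t,k)$ is then described by a permutation $\mu$ of $N$ and a vector $\lambda\in\mathbb Z_2^N$. Agent $u$ receives task $\mu(u)$, and $\lambda_u=1$ if that edge is reduced. We identify sets with their incidence vectors over $\mathbb Z_2$.

For $s,\ell\in\mathbb Z_2^N$, define the number of *violations*

$$\nu_{s,\ell}(\mu,\lambda)=\big|\{u\in N\mid \lambda_u\ne s_u+\ell_u+\ell_{\mu(u)}\}\big|.$$

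This is a linear function of $(x,y)$: an edge $(u,v)$ contributes $x_{uv}$ if $s_u+\ell_u+\ell_v=0$, and $y_{uv}-x_{uv}$ otherwise. Since $\mu$ is a permutation, $\nu_{s,\ell}\equiv|\lambda|+|s|\pmod 2$. Thus, as in [13],

$$\nu_{s,\ell}\ge1\ \text{ is valid on the face } P'=P(Y_t,k)\cap\{\mathbf 1^\top x=k\}\ \text{ whenever } |s|\not\equiv k \pmod 2. \tag{1}$$

Put $g=\lfloor\sqrt\kappa\rfloor\ge3$ and $V=[g]^2\subseteq N$. A *switch* is a pair $e=\{u,v\}$ of neighbors in the grid $V$, and $F$ is the set of switches. We attach to each switch an $M_0$-alternating cycle.

- For $\{(i,j),(i+1,j)\}$, take the square containing these two edges of $M_0$.
- For $\{(i,j),(i,j+1)\}$, fix $i'\in[g]$ with $|i-i'|=1$ and take the boundary of the rectangle $\{i,i'\}\times\{2j-1,\dots,2j+2\}$.

Exchanging along this cycle defines a cyclic permutation $\gamma_e$ of a set $V_e$, with $e\subseteq V_e\subseteq V$ and $|V_e|\le4$. Distinct switches $e,e'$ *conflict* if $V_e\cap V_{e'}\neq\emptyset$. Each switch conflicts with at most $\Delta$ others, where $\Delta$ is an absolute constant.

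For $e=\{u,v\}$, let $\ell^e=\{\gamma_e(u),\gamma_e^2(u),\dots,v\}$ be the segment of the cycle that starts after $u$ and ends at $v$. For $a\in V_e$, we have $\ell^e_a+\ell^e_{\gamma_e(a)}=1$ exactly when $a\in e$. For conflict-free sets $I,J\subseteq F$, put $\ell^I=\sum_{e\in I}\ell^e$ and $\mu_J=\prod_{e\in J}\gamma_e$. If $I\cup J$ is conflict-free, then

$$\big(\ell^I_u+\ell^I_{\mu_J(u)}\big)_{u\in N}=\sum_{e\in I\cap J}e. \tag{2}$$

Throughout, $\eta=10^{-4}$.

**Lemma 1.** *Suppose that $P(Y_t,k)$ has a MILP formulation with $m\ge1$ inequalities and $p\le t$ integer variables. Then, for some $R\le2(g^2+1)\,m\,t^{O(p)}$, there are vectors $\alpha(I,s),\beta(J,\lambda)\in\mathbb R_+^R$, indexed by conflict-free sets $I,J$ and by $s,\lambda\in\mathbb Z_2^V$, with the following property. If $I\cup J$ is conflict-free and $Z=s+\lambda+\sum_{e\in I\cap J}e$ has odd size, then*

$$\alpha(I,s)^\top\beta(J,\lambda)=|Z|-1+\eta. \tag{3}$$

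*Proof.* Adding the equation $\mathbf 1^\top x=k$ gives a MILP formulation of $P'$. We apply [7, Theorem 4]. For $\delta\in(0,1]$, it provides a polyhedron $Q$ with $m'\le m(1+p/\delta)^{O(p)}$ inequalities and an affine image of $Q$ that contains $P'$. On this image, every linear function is at least its minimum on $P'$ minus $\delta$ times the length of its range on $P'$. (For $p=0$, the formulation itself will do.) Take $\delta=\eta/t^2$. Since $\nu_{s,\ell}\le t^2$ on $P'$, each inequality (1) holds on $Q$ with right-hand side $1-\eta$.

For $0\le j\le|V|$, fix $\theta^j\in\mathbb Z_2^{N\setminus V}$ of size $k-j$. This is possible because $|V|\le\kappa$. Following [21], we use one block of $m'+1$ coordinates for each $j$.

Given $(J,\lambda)$ with $|\lambda|=j$, choose a point of $Q$ that maps to the solution $(\mu_J,(\lambda,\theta^j))$. Block $j$ of $\beta(J,\lambda)$ lists the $m'$ slacks of this point and the number 1. The other blocks are zero.

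Given $(I,s)$ and $j\not\equiv|s|\pmod 2$, the function $\nu_{(s,\theta^j),\ell^I}-1+\eta$ is nonnegative on $Q$. By Farkas' lemma, it is a nonnegative combination of the slacks and the constant 1. These multipliers form block $j$ of $\alpha(I,s)$. The blocks with $j\equiv|s|$ are zero.

If $|Z|$ is odd, then $|\lambda|\not\equiv|s|$. By (2), the violations are exactly the elements of $Z$, which gives (3). □

### 3.2. A five-point inequality

We write $\|\pi-\pi'\|=\frac12\sum_\rho|\pi_\rho-\pi'_\rho|$ for the total variation distance. The next lemma holds for every $R$.

**Lemma 2.** *Let $\bar\alpha,\bar\beta:\mathbb Z_2^V\to\mathbb R^R_+$ satisfy $\bar\alpha(r+Z)^\top\bar\beta(r)=|Z|-1+\eta$ for all $r$ and all $Z$ of odd size. For $|H|=3$, define the probability vector $\bar\pi_H(r)=\bar\alpha(r+H)\circ\bar\beta(r)/(2+\eta)$. Fix $K\subseteq V$ with $|K|=5$. If $r$ is uniform and $T$ is an independent uniform pair in $K$, then*

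$$\mathbb E\,\big\|\bar\pi_{K\setminus T}(r)-\bar\pi_{K\setminus T}(r+T)\big\|\ge\tfrac1{10}.$$

*Proof.* Fix a coordinate $\rho$. Put $\varphi(r,Z)=\bar\alpha_\rho(r+Z)\bar\beta_\rho(r)$ and

$$\psi(r,T)=\sqrt{\varphi(r,K\setminus T)\,\varphi(r+T,K\setminus T)}.$$

Regrouping the four factors gives

$$\psi(r,T)=\psi(r+T,T)=\sqrt{\varphi(r,K)\,\varphi(r+T,K)}. \tag{4}$$

Let $T,T'$ be disjoint pairs, with $K=T\cup T'\cup\{h\}$. Regrouping again,

$$\varphi(r+T,K)\,\varphi(r+T',K)=\varphi(r+T,\{h\})\,\varphi(r+T',\{h\}).$$

The minimum of two numbers is at most their geometric mean, so

$$\min\{\psi(r,T),\psi(r,T')\}\le\varepsilon(r,T,T'):=\varphi(r,K)^{1/2}\varphi(r+T,\{h\})^{1/4}\varphi(r+T',\{h\})^{1/4}. \tag{5}$$

By Hölder's inequality, the sum of $\varepsilon(r,T,T')$ over $\rho$ is at most $\sqrt{\eta(4+\eta)}$.

Set $\chi(r,T)=1$ if $\psi(r,T)>\psi(r,T')$ for all three pairs $T'\subseteq K\setminus T$, and $\chi(r,T)=0$ otherwise. For fixed $r$, the pairs with $\chi(r,T)=1$ intersect each other. They therefore number at most four of the ten pairs in $K$.

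We use (4) when $\chi(r,T)=\chi(r+T,T)=1$, and (5) at $r$ or $r+T$ otherwise. In all cases,

$$\psi(r,T)\le\sum_{r'\in\{r,\,r+T\}}\Big(\tfrac12\chi(r',T)\varphi(r',K)+\sum_{T'\subseteq K\setminus T,\ |T'|=2}\varepsilon(r',T,T')\Big).$$

The pair $(r+T,T)$ has the same distribution as $(r,T)$. Summing over $\rho$ and taking expectations gives

$$\mathbb E\sum_\rho\psi(r,T)\le\tfrac4{10}(4+\eta)+6\sqrt{\eta(4+\eta)}<1.8 .$$

Finally, $\|\pi-\pi'\|\ge1-\sum_\rho\sqrt{\pi_\rho\pi'_\rho}$ for probability vectors. The expected distance is thus at least $1-1.8/(2+\eta)>1/10$. □

### 3.3. Moving a flip across the grid

A *configuration* is a triple $\omega=(r,\tau,z)$, where $r\in\mathbb Z_2^V$, $z\in\{0,1\}^F$, and $\tau\in\{0,\dots,4\}^F$ has conflict-free support. Random configurations are uniform, so $r$, $\tau$ and the bits $z_e$ are independent.

The *state* of switch $e$ is 0 if $\tau_e=0$, and $\tau_e-1+z_e$ otherwise. A configuration determines a *row* $(I,s)$ and a *column* $(J,\lambda)$. Start with $s=\lambda=r$ and apply the following table to each switch.

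| state of $e$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $e\in I$ | no | yes | yes | no | no |
| $e$ is added to $s$ | no | no | no | yes | yes |
| $e\in J$ | no | no | yes | yes | no |
| $e$ is added to $\lambda$ | no | no | yes | yes | yes |

The set $I\cup J$ is conflict-free, and $s+\lambda=\sum_{e\in I\cap J}e$. By (3), $\alpha(I,s+Z)^\top\beta(J,\lambda)=|Z|-1+\eta$ for every $Z$ of odd size. In particular, for $|H|=3$,

$$\pi_H(\omega)=\alpha(I,s+H)\circ\beta(J,\lambda)/(2+\eta)$$

is a probability vector. For $U\subseteq F$, let $\pi_H^U(\omega)$ be its average over the bits $z_e$ with $e\notin U$. Let $\bar\pi_H(r,\tau)$ be its average over all bits.

The bit $z_e$ affects only the row if $\tau_e\in\{1,3\}$, only the column if $\tau_e\in\{2,4\}$, and neither if $\tau_e=0$. Given $(r,\tau)$, the row and the column are therefore independent. For fixed $\tau$, Lemma 2 applies to $\bar\alpha(r)=\mathbb E_z\,\alpha(I,s)$ and $\bar\beta(r)=\mathbb E_z\,\beta(J,\lambda)$, and its vectors $\bar\pi_H(r)$ are the vectors $\bar\pi_H(r,\tau)$. Averaging over $\tau$ and $K$ gives

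$$\mathbb E\,\|\bar\pi_H(r,\tau)-\bar\pi_H(r+T,\tau)\|\ge\tfrac1{10}, \tag{6}$$

where $H$ is a uniform triple in $V$ and $T$ is a uniform pair in $V\setminus H$.

We bound the same quantity from above by means of

$$\delta_H(U)=\mathbb E_\omega\,\|\pi^U_H(\omega)-\bar\pi_H(r,\tau)\|.$$

**Lemma 3.** *Fix $H$. If a random set $U$ contains each switch with probability at most $q$, then $\mathbb E_U\,\delta_H(U)\le\sqrt{q\ln R/2}$.*

*Proof.* Fix $(r,\tau)$. Draw $z$ uniformly and then draw $\rho\in[R]$ from $\pi_H(r,\tau,z)$. The law of $\rho$ is $\bar\pi_H(r,\tau)$, and its law given $z_U$ is $\pi_H^U(\omega)$.

Order the switches and denote mutual information by $\mathrm{MI}$. As the bits are independent, $\mathrm{MI}(z_e;\rho\mid z_S)=\mathrm{MI}(z_e;\rho,z_S)$ is nondecreasing in $S\subseteq F\setminus\{e\}$. For fixed $U$, the chain rule therefore gives

$$\mathrm{MI}(z_U;\rho)\le\sum_{e\in U}\mathrm{MI}(z_e;\rho\mid z_{<e}).$$

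The expectation of the right-hand side over $U$ is at most $q\,\mathrm{MI}(z;\rho)\le q\ln R$. The claim follows from the inequalities of Pinsker and Jensen. □

The constant in the next lemma does not depend on the length of the path. This is what makes Theorem 1 tight.

**Lemma 4.** *Let $\Gamma\subseteq F$ be a simple path from $u$ to $v$ in the grid $V$. Let $U$ consist of the switches of $\Gamma$ and those conflicting with them. Then, for every triple $H$,*

$$\mathbb E_{r,\tau}\,\|\bar\pi_H(r,\tau)-\bar\pi_H(r+\{u,v\},\tau)\|\le C_\Delta\,\delta_H(U),$$

*where $C_\Delta$ depends only on $\Delta$.*

*Proof.* We use two kinds of moves on a switch $e$. A *bit move* flips $z_e$. A *silent move* is one of the following operations or its inverse, and is allowed when the support of $\tau$ stays conflict-free:

- replace $(\tau_e,z_e)=(j,1)$ by $(j+1,0)$, where $0\le j\le3$;
- replace $(\tau_e,z_e)=(4,1)$ by $(0,0)$ and add $e$ to $r$.

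By the table, a silent move changes neither the row nor the column, whatever the other bits are. A silent move on a switch of $U$ therefore leaves $\pi_H^U$ unchanged.

*Step 1: one switch.* Distances between switches are measured in the conflict graph. The *pattern* of $\omega$ at $e$ consists of the values $(\tau_{e'},z_{e'})$ for $e'$ within distance 2 of $e$, and the entries of $r$ on the switches within distance 1. The number of patterns is bounded in terms of $\Delta$. Join two patterns if they differ by a move on a switch within distance 1 of $e$. Whether such a move is allowed depends only on the pattern.

Let $\Phi_e$ add $e$ to $r$ and keep $\tau$ and $z$. It maps each pattern into its own connected component. To see this, first lower $e$ and all switches conflicting with it to $(0,0)$ through the sequence $\dots,(1,1),(1,0),(0,1),(0,0)$. These moves are always allowed and do not change $r$. Next, take $e$ through $(0,0),(0,1),(1,0),\dots,(4,1),(0,0)$, which adds $e$ to $r$. Finally, undo the lowering moves.

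The transpositions along the edges of a connected graph generate all permutations of its nodes. Hence $\Phi_e$ is a product of at most $L$ transpositions of adjacent patterns, where $L$ depends only on $\Delta$. Each transposition acts as a permutation of the set of configurations. It performs one move if the pattern is one of the two concerned, and does nothing otherwise.

*Step 2: the whole path.* Partition $\Gamma$ greedily into at most $(\Delta+1)^4$ classes, so that switches of the same class are at distance at least 5. Their patterns involve disjoint coordinates, so their transpositions commute. Within a class, we can thus perform all first transpositions together, then all second ones, and so on. We split each such step into a round of silent moves and a round of bit moves.

The product of the maps $\Phi_e$ over $e\in\Gamma$ is the map $\Phi$ that adds $\{u,v\}$ to $r$. We have written it as a sequence of rounds, at most $L(\Delta+1)^4$ of which are bit rounds. Every round permutes the configurations and moves only switches of $U$.

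*Step 3: distances.* Start from a uniform configuration. All intermediate configurations are then uniform. Silent rounds do not change $\pi_H^U$. A bit round $\omega\mapsto\omega'$ preserves $(r,\tau)$, so the triangle inequality through $\bar\pi_H(r,\tau)$ gives

$$\mathbb E\,\|\pi_H^U(\omega)-\pi_H^U(\omega')\|\le2\delta_H(U).$$

Passing between $\bar\pi_H$ and $\pi_H^U$ at the two ends of the sequence costs another $2\delta_H(U)$. The lemma holds with $C_\Delta=2L(\Delta+1)^4+2$. □

*Proof of Theorem 1.* The inequality is trivial if $p>t$, so we may use Lemma 1.

Fix $H$ and draw a uniform ordered pair $(u,v)$ of distinct elements of $V\setminus H$. Let $\Gamma$ go from $u$ to $v$ by first adjusting the first coordinate and then the second. A switch $\{(i,j),(i+1,j)\}$ lies on $\Gamma$ only if $u$ has second coordinate $j$. A switch $\{(i,j),(i,j+1)\}$ lies on $\Gamma$ only if $v$ has first coordinate $i$. Each event has probability at most $g/(g^2-3)\le2/g$.

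The set $U$ of Lemma 4 thus contains each switch with probability at most $2(\Delta+1)/g$. Combining (6) with Lemmas 3 and 4 and averaging over $H$, we obtain

$$\tfrac1{10}\le C_\Delta\sqrt{(\Delta+1)\ln R/g}.$$

Hence $\ln R=\Omega(g)$. The bound on $R$ in Lemma 1 gives the stated inequality for large $\kappa$, and the lower bounds for $k=\lfloor t^2/2\rfloor$ follow.

For the upper bound, order the edges of $G_t$ line by line, and use the tree whose inner nodes are the prefixes of this order. The set of nodes covered by the part of a perfect matching lying in a prefix is determined by $O(t)$ frontier nodes. Proposition 1 applies with $\sigma=2^{O(t)}$. □

**Remark 2.** Replace each edge of $G_t$ by a red and a blue copy. In the coordinates $(x,y-x)$, the face $P'$ is the polytope of perfect matchings with exactly $k$ red edges. The proof uses only this face. The exact matching polytope therefore has extension complexity $2^{\Theta(\sqrt n)}$ on these planar bipartite multigraphs, for $k=\lfloor t^2/2\rfloor$.

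## 4. Classification of totally unimodular problems

The column matroids of TU matrices are the regular matroids; see [17] for terminology. Regular matroids of large branch-width have large grid minors [10]. We first derive a polynomial version of this fact from two known results.

- Every regular matroid $M$ can be built by 1-, 2- and 3-sums from matroids that are isomorphic to minors of $M$ and are graphic, cographic or $R_{10}$ [20].
- Every graph of sufficiently large treewidth $h$ has a $g\times g$ grid minor with $g=\Omega(h^{1/10})$ [8].

**Lemma 5.** *Every regular matroid $M$ of sufficiently large branch-width has the cycle matroid of a $g\times g$ grid as a minor, with $g=\Omega(\operatorname{bw}(M)^{1/10})$.*

*Proof.* Represent a binary matroid by vectors in a space over $\mathbb Z_2$. A *bag decomposition* is a tree with a subspace $W_a$ at each node $a$, satisfying two conditions. Every vector lies in some bag. For every tree edge $aa'$, the sums of the bags on its two sides intersect within $W_a\cap W_{a'}$. Let $\vartheta$ be the least possible maximum dimension of a bag. We claim that

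$$\operatorname{bw}\le\vartheta\le3\operatorname{bw}+1. \tag{7}$$

For the upper bound, take an optimal tree for branch-width. Associate with each edge the intersection of the spans of its two sides. Give each inner node the sum of the spaces of its edges, and each leaf the span of its element. The bags on either side of an edge lie in the span of the elements on that side, so this is a bag decomposition.

For the lower bound, attach each element as a leaf to a node whose bag contains it. Expand each node $a$ into a tree of maximum degree three, and discard branches without elements. The sums of the bags in the different branches at $a$ are independent modulo $W_a$. The two spans of every resulting split therefore intersect within a single bag. This proves (7).

Next, $\vartheta$ of a 1-, 2- or 3-sum is at most the larger $\vartheta$ of its summands. Such a sum glues the two ambient spaces along the span $W$ of the common elements and then deletes these elements. The common elements are none, a single vector, or three vectors with sum zero.

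In each summand, some bag contains $W$. This is clear in the first two cases. In the third, choose a node for each of the three vectors and let $a$ be their median in the tree. If one of the chosen nodes differs from $a$, an edge at $a$ separates it from the other two. Its vector is the sum of the other two, so it lies in $W_a$.

Join the two trees at bags containing $W$. The new edge satisfies the intersection condition because the ambient spaces meet in $W$. For an old edge, the side that grows already contains $W$, so the intersection does not change.

It follows that one of the building blocks of $M$ has branch-width at least $(\operatorname{bw}(M)-1)/3$. When $\operatorname{bw}(M)$ is large, this block is the cycle matroid of a graph $G$, or its dual, which has the same branch-width. A tree decomposition of $G$ gives a bag decomposition by coordinate subspaces. By (7), $G$ has treewidth $\Omega(\operatorname{bw}(M))$, and so it has a $g\times g$ grid minor of the required size. This settles the graphic case. The cographic case follows because the planar dual of a $g\times g$ grid contains a $(g-1)\times(g-1)$ grid. □

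To obtain a statement about a single TU matrix $A$ with $n$ columns, let $A^\pm$ consist of $n$ copies of $A$ and $n$ copies of $-A$, side by side. If $A$ is the incidence matrix of a network, this replaces each link by unit-capacity arcs in both directions. Define

$$\operatorname{size}(A)=\max_{b,k}\ \operatorname{xc}\big(P(Y(A^\pm,b),k)\big).$$

**Theorem 2.** *For every TU matrix $A$ with $n$ columns whose branch-width exceeds an absolute constant,*

$$2^{\Omega(\operatorname{bw}(A)^{1/10})}\le\operatorname{size}(A)\le n^{O(\operatorname{bw}(A))}.$$

*If $A$ is the incidence matrix of a planar directed graph, the lower bound improves to $2^{\Omega(\operatorname{bw}(A))}$.*

*Proof.* Hanging the copies of each column below its leaf shows that $\operatorname{bw}(A^\pm)\le\max\{\operatorname{bw}(A),1\}$. The upper bound follows from Corollary 1.

By Lemma 5, the cycle matroid of $G_t$ is a minor of $M(A)$ for some $t=\Omega(\operatorname{bw}(A)^{1/10})$. In the planar case, we may take $t=\Omega(\operatorname{bw}(A))$, because planar graphs have grid minors of side linear in their treewidth [18]. We show that $P(Y_t,k)$ is a projection of a face of $P(Y(A^\pm,b),k)$ for a suitable $b$. Neither operation increases extension complexity, so Theorem 1 will complete the proof.

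Let $E$ be the set of columns of the minor and $S$ the set of contracted columns, which we may assume independent. The space

$$\mathcal L=\{u\in\mathbb R^E\mid A_Eu+A_Su'=0\text{ for some }u'\in\mathbb R^S\}$$

is the kernel of a TU representation of the minor, obtained from $A$ by pivoting and deleting. The node-edge incidence matrix $B$ of the bipartite graph $G_t$ is another TU representation. Such representations are unique up to row operations and column signs [17]. Hence $\mathcal L=\{\zeta\circ u\mid Bu=0\}$ for some $\zeta\in\{-1,1\}^E$.

Fix $y^0\in Y_t$ and put $b=A_E(\zeta\circ y^0)$. Consider the face on which all variables vanish, except:

- the $x$- and $y$-variables of one copy of $\zeta_jA_j$ for each $j\in E$;
- the $y$-variables of all signed copies of the columns in $S$.

At an integer point of this face, $\zeta\circ(y_E-y^0)\in\mathcal L$. Therefore $By_E=By^0=\mathbf 1$, that is, $y_E\in Y_t$.

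Conversely, let $y_E\in Y_t$. There is a unique $u'$ with $A_Su'=-A_E(\zeta\circ(y_E-y^0))$. Choose rows $O$ such that $A_{O,S}$ is nonsingular. Since $A$ is TU, the entries of $A_{O,S}^{-1}A_{O,E}$ lie in $\{0,\pm1\}$. Thus $u'$ is integral with entries in $[-n,n]$, and can be realized by selecting signed copies of the columns in $S$. The face therefore projects onto $P(Y_t,k)$. □

For minor-closed classes, no repetition of columns is needed.

**Theorem 3.** *Let $\mathcal M$ be a minor-closed class of regular matroids. Consider all polytopes $P(Y(A,b),k)$ where $A$ is TU and $M(A)\in\mathcal M$. The following are equivalent:*

1. *These polytopes have formulations of size polynomial in the number $n$ of columns.*
2. *The class $\mathcal M$ has bounded branch-width.*
3. *The class $\mathcal M$ omits the cycle matroid of some planar graph.*

*If these conditions fail, then for infinitely many $n$ one of these polytopes has extension complexity $2^{\Omega(\sqrt n)}$, and its polynomial-size MILP formulations need $\Omega(\sqrt n/\log n)$ integer variables.*

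*Proof.* Every planar graph is a minor of a grid, so Lemma 5 shows that 3 implies 2. Corollary 1 shows that 2 implies 1. If 3 fails, the incidence matrices of all graphs $G_t$ are among the matrices considered. Theorem 1 then gives both lower bounds, and 1 fails. □

**Remark 3.** These results concern the worst right-hand side, and particular right-hand sides can be easier. For shortest paths in an acyclic graph, order the arcs by the topological position of their tails. A path meets each prefix in an initial subpath, whose partial sum is determined by its last node. Proposition 1 then gives polynomial size regardless of branch-width.

For assignment problems, we can also classify with the right-hand side fixed to $\mathbf 1$. Let $Y_G$ be the set of perfect matchings of a bipartite graph $G$. Consider trees of maximum degree three whose leaves are the nodes of $G$. The *perfect matching width* of $G$ is the least $h$ such that, for some tree, every perfect matching has at most $h$ edges across the cut defined by any tree edge.

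A *matching minor* is obtained by passing to a subgraph that has a perfect matching and whose omitted nodes can be perfectly matched, and then performing bicontractions. A bicontraction contracts both edges at a node of degree two and removes parallel edges. We use the following result of [11]. Let $G'$ be a connected planar bipartite graph in which every edge lies in a perfect matching. Then the bipartite graphs with perfect matchings that exclude $G'$ as a matching minor have bounded perfect matching width.

**Corollary 2.** *Let $\mathcal G$ be a class of bipartite graphs with perfect matchings, closed under matching minors. The polytopes $P(Y_G,k)$, over all $G\in\mathcal G$ and all $k$, have polynomial-size formulations if and only if $\mathcal G$ has bounded perfect matching width.*

*Proof.* For $t\ge2$, every edge of $G_t$ lies on one of the alternating squares or rectangles of Section 3.1, taken over all of $N$. It therefore lies in a perfect matching. If the width is unbounded, $\mathcal G$ contains every such $G_t$ by [11], and Theorem 1 applies.

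Conversely, let $G$ have $n$ edges and width $h\ge1$. In an optimal tree, replace each agent by a binary tree on its incident edges and remove the tasks. For an original tree edge, the partial sum is determined by the at most $h$ matching edges crossing the cut. It thus takes at most $(n+1)^h$ values. Within the tree of one agent, it takes at most $n+1$ values. Proposition 1 gives size $n^{O(h)}$. □

## 5. Conclusions

Without a budget, uncertainty reduction costs only $n+1$ nominal problems [2]. A single cardinality budget changes this picture for linear reformulations. Across a minor-closed class of TU matrices with arbitrary right-hand sides, an exact polynomial-size series of linear programs exists precisely when branch-width is bounded, and dynamic programming then provides one. In all other classes, planar assignment problems rule out every choice of additional variables and inequalities.

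These bounds concern formulations that do not depend on the costs, and they do not imply computational hardness. They leave room for semidefinite formulations and for algorithms that generate inequalities as needed. We also leave open whether the exponent $\operatorname{bw}(A)^{1/10}$ in Theorem 2 can be made nearly linear for all TU matrices, as it is for planar networks.
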